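# The computational cost of information collection on a graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a polynomial-time policy can learn the best path in a graph from $N$ noisy edge measurements, for large $N$. We assume a hardness hypothesis for dense subgraphs that follows from either of two published conjectures. Even with i.i.d. Gaussian edges and ten-edge paths, no such policy can then always match the optimal policy using $N^\rho$ measurements in place of $N$, for any $\rho<9/8$. With three-edge paths, none can guarantee more than the fraction $(1+\sqrt2)/\sqrt6$ of the optimal gain. We give a polynomial-time policy that attains this fraction asymptotically on all two-layer graphs with i.i.d. Gaussian edges. On these graphs the knowledge gradient policy with random tie-breaking guarantees at most $1/\sqrt2$. Under a worst-case assumption on 3SAT, adding one path of known value rules out every constant fraction.

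## 1 Introduction

Consider a network whose edges have unknown values with independent Gaussian priors. We observe $N$ edges with noise, one after another, and then commit to a path. Ryzhov & Powell (2011) introduced this problem and derived its knowledge gradient (KG) policy, which is optimal when $N=1$ and, on a fixed graph, as $N\to\infty$. They describe the optimal policy as intractable, without proof, and suggest that KG may also do well at finite budgets. We ask what any efficient policy can guarantee when the graph is too large to measure completely.

The obstacle comes from the feature that defines their problem: we measure edges but implement a path. Suppose that we have found $\sqrt N$ good edges leaving the source and $\sqrt N$ good edges entering the sink. If most pairs of them are connected, we have about $N$ promising paths to examine. If the connections are sparse, we have only about $\sqrt N$. A policy that knows where the graph is dense can therefore reuse its measurements, but dense subgraphs are believed to be hard to find. We show that adaptivity cannot make up the difference, and we compute the resulting loss.

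Finite-budget results are available for simpler problems. In ranking and selection, Frazier & Powell (2010) show that the value of information need not be concave, and Wang & Powell (2018) bound the performance of KG under a submodularity assumption. For selecting one of several independent alternatives, Guha & Munagala (2007) give constant-factor policies, and Segev & Singla (2021) give approximation schemes when observations are exact.

On the negative side, Krause & Guestrin (2009) prove that optimizing the value of information is hard in discrete graphical models. Fu et al. (2017) prove the same for optimally testing connectivity in an uncertain network. The closest reduction to ours is by Mehta et al. (2020), who use the densest $k$-subgraph problem to show that non-adaptive selection for the expected second-highest value is hard to approximate. They encode the graph in specially designed distributions. In our main theorem all edges have the same Gaussian prior, the policy is adaptive, and it receives polynomially more measurements than its competitor. We know of no earlier lower bound of this kind for this model.

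Two general ideas are borrowed. Converting a planted subgraph assumption into a lower bound on sample size follows Berthet & Rigollet (2013). Our counting of edges at each level parallels the nonhierarchical random energy model of Bolthausen & Kistler (2006).

Our contributions are as follows. 1) Under the dense subgraph hypothesis, we bound the fraction of the optimal gain that an efficient policy can guarantee, for each fixed path length $T\ge3$. This forces a polynomial increase in the budget. 2) Under a worst-case hypothesis, we rule out every constant fraction once a path of known value is present. 3) We give an efficient policy that attains the first bound on all two-layer graphs with i.i.d. edges. 4) We show that KG falls strictly short of that bound.

Section 2 sets up the model, and Section 3 proves the lower bounds. Section 4 presents the matching policy, and Section 5 compares it with KG.

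## 2 Mathematical model

Fix an integer $T\ge3$ and a noise variance $\sigma_\varepsilon^2\ge0$. Let $H=(U,V,F)$ be a simple bipartite graph with $|F|\ge2$. We call the elements of $F$ *links*, and write $e(U',V')$ for the number of links between $U'$ and $V'$.

The *two-layer graph* built on $H$ has an edge from the source to each $u\in U$ and an edge from each $v\in V$ to the sink. For each link $uv$, it has a private chain of $T-2$ edges from $u$ to $v$. When $T=3$, these are the layered graphs of Ryzhov & Powell (2011) with two layers and arbitrary connections.

The true edge values are independent $\mathcal N(0,1)$ variables. Every path has $T$ edges, so any common Gaussian prior reduces to this one. Put $\sigma=\sqrt{T-2}$ and $\tau=\sqrt{T-1}$. The path through $uv$ has value
$$Z_{uv}=X_u+\sigma W_{uv}+Y_v,$$
where all $X_u,W_{uv},Y_v$ are independent standard Gaussians. We call these the values of the *items* $u$, $uv$ and $v$.

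A measurement returns the value of one edge plus independent $\mathcal N(0,\sigma_\varepsilon^2)$ noise. A policy $\pi$ with budget $M$ makes at most $M$ sequential measurements and chooses a path. Let $G^\pi(M)$ be the expected true value of that path, and let $G^*(M)=\sup_\pi G^\pi(M)$. All prior means are zero, so these are the gains from learning.

A policy is *efficient* if it is a randomized algorithm running in time polynomial in the graph size and the budget. It reads polynomially many digits of each observation, so its runs can be simulated in polynomial time with negligible error.

We write $\psi(s)=\sqrt{2\log s}$ for $s\geq1$, and often use $\psi(ss')\le\psi(s)+\psi(s')$. For a budget $M$, put
$$L=\psi(M),\qquad I=\lceil 2L\rceil,\qquad \Lambda=e^{\sqrt{\log M}},\qquad n=\lfloor M/\log^3M\rfloor .$$
Note that $\psi(\Lambda)=O(\sqrt L)$. Asymptotic statements, including "with high probability" (w.h.p.), refer to growing budgets with $T$ and $\sigma_\varepsilon$ fixed. They are uniform over graphs and policies.

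### 2.1 Replacing measurements by exact probes

A *probing rule* sequentially observes the exact values of $O(n\log n)$ items, and chooses a path whose three items it has probed.

We can run a probing rule with $M$ noisy measurements. Measure each required edge $r=\lceil\log M\rceil$ times, and give the rule the sample mean divided by $(1+\sigma_\varepsilon^2/r)^{1/2}$. These inputs are independent standard Gaussians. The posterior mean of an edge is its input times $(1+\sigma_\varepsilon^2/r)^{-1/2}$. Hence the gain of the rule is multiplied by exactly this factor, which is $1-O(L^{-2})$.

The next two propositions are proved in the Appendix.

**Proposition 2.1.** *There is a constant $c_0$ with the following property. For integers $1\le h\le\ell$, the $\lceil h/2\rceil$th largest of $\ell$ independent standard Gaussians is at least $\psi(\ell/h)-c_0-\sqrt L$ with probability at least $1-e^{-L/2}$.*

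### 2.2 What a policy can see

To analyze an arbitrary policy, we *expose* true values as it runs. A vertex is exposed when its edge is first measured. When an edge of a link is first measured, or the link is chosen at the end, we expose its endpoints one at a time and then the link itself, with all its edges. No item is exposed twice.

At most $M+1$ items of each of $U$, $V$ and $F$ are exposed. Each newly exposed value is standard Gaussian given the past, because the policy's observations involve only exposed items. In particular, the value $Z$ of the chosen path satisfies
$$\mathbb E Z^2=O(L^2). \tag{1}$$
An event of probability $p$ therefore contributes $O(L\sqrt p)$ to the gain.

The *level* of a value $w$ is $\max\{0,\lfloor w\rfloor\}$. A *class* is a set of exposed items in which each item's membership is decided before its value is exposed.

**Proposition 2.2.** *Fix at most $\log^3M$ classes, each with a deterministic bound $b$ on its size. For large $M$, the following all hold with probability at least $1-\Lambda^{-1/2}$.*

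1. *All exposed values lie in $[-I,I]$.*
2. *For $0\le j\le I$, each class has at most $\Lambda b e^{-j^2/2}$ members of level at least $j$.*
3. *In a class that ends with $r\geq1$ members, every value is at most $\psi(\Lambda r)$.*

The same holds for the remaining items if we condition in advance on the values of a fixed set of vertices.

## 3 Lower bounds for efficient policies

Define
$$A=\begin{cases}\sqrt6,&T=3,\\ \sqrt2+\sigma,&T\ge4,\end{cases}\qquad B=1+\tau,\qquad \kappa=\frac BA<1 .$$
We show that the optimal gain is about $AL$ when $H$ has a dense part, and at most about $BL$ when it has none.

### 3.1 The effect of density

Let $U_i$ and $V_j$ be the sets of exposed vertices on the two sides with levels at least $i$ and $j$.

**Proposition 3.1.** *For any policy with budget $M$, the following holds for every exposed link $uv$, with probability at least $1-\Lambda^{-1/2}$. Let $i,j$ be the levels of $u,v$, and let $r$ be the number of exposed links between $U_i$ and $V_j$. Put $x=i/L$, $y=j/L$ and $z=\psi(r)/L$. Then*
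$$|U_i|\le2\Lambda M^{1-x^2},\qquad |V_j|\le2\Lambda M^{1-y^2},\qquad M^{z^2}\le\min\{M+1,\,e(U_i,V_j)\}, \tag{2}$$
$$Z_{uv}\le(x+y+\sigma z)L+O(\sqrt L). \tag{3}$$

**Proof:** Apply Proposition 2.2 to the exposed vertices of each side and, for $0\le i,j\le I$, to the exposed links between $U_i$ and $V_j$. The latter sets are classes because endpoints are exposed first. This gives (2). It also gives $W_{uv}\le\psi(\Lambda r)$, which together with $X_u\le i+1$ and $Y_v\le j+1$ yields (3). $\square$

The sets $U_i,V_j$ are nonempty, and $e(U_i,V_j)\le|U_i||V_j|$. Thus (2) implies
$$x^2,\,y^2,\,z^2\le1+O(1/L),\qquad x^2+y^2+z^2\le2+O(1/L). \tag{4}$$

**Proposition 3.2.** *Fix $\eta\in[0,1/10]$. Suppose that $H$ has a subgraph with at least $M$ vertices on each side, in which at least a fraction $M^{-\eta}$ of all possible links is present. Then $G^*(M)\ge(A-\sigma\sqrt\eta)L-O(\sqrt L)$.*

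**Proof:** By averaging, there is a subgraph of at least this density with exactly $n$ vertices on each side. Probe these vertices. Let $\gamma=1/3$ if $T=3$ and $\gamma=1/2$ otherwise, and put $h=\lceil n^\gamma\rceil$. Keep the best $\lceil h/2\rceil$ vertices on each side, probe the links between them (there are at most $n$), and choose the best resulting path.

The retained sets are independent uniform samples. The density between them has mean at least $M^{-\eta}$ and variance $O(1/h)$. By Chebyshev's inequality, it is at least $M^{-\eta}/2$ with probability $1-O(M^{-1/10})$. If no link is present, we probe and choose an arbitrary path.

Apply Proposition 2.1 to each side and then to the best link. Except with probability $O(e^{-L/2})$, the chosen path has value at least
$$\left(2\sqrt{1-\gamma}+\sigma\sqrt{2\gamma-\eta}\right)L-O(\sqrt L).$$
Since $2\sqrt{1-\gamma}+\sigma\sqrt{2\gamma}=A$, the claim follows from (1) and Section 2.1. $\square$

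**Proposition 3.3.** *Fix $\eta\geq0$. Suppose that $e(U',V')\le M^\eta(|U'|+|V'|)$ whenever $|U'|,|V'|\le M+1$. Then $G^*(M)\le(B+\sigma\sqrt\eta+o(1))L$.*

**Proof:** Apply Proposition 3.1 to the chosen link. By symmetry, suppose that $y\le x$. Then (2) gives $z^2\le1-y^2+\eta+o(1)$. Using (4) and the Cauchy–Schwarz inequality,
$$x+y+\sigma z\le1+y+\sigma\sqrt{(1-y^2)_+}+\sigma\sqrt\eta+o(1)\le1+\tau+\sigma\sqrt\eta+o(1).$$
Now use (3) and (1). $\square$

### 3.2 A polynomial gap in the measurement budget

**Assumption 3.1.** *For every $\eta\in(0,1/2)$, no randomized polynomial-time algorithm, given a graph $\Gamma$ and an integer $k\geq2$, distinguishes the following cases with bounded error:*

- *(dense) some $k$ vertices span at least $k^{2-\eta}$ edges;*
- *(sparse) every set $S$ of at most $k$ vertices spans at most $k^\eta|S|$ edges.*

This assumption follows from the Strongish Planted Clique Hypothesis of Manurangsi et al. (2021). It also follows from the dense-versus-random conjecture (Bhaskara et al. (2010), Chlamtáč et al. (2017)). Both implications are checked in the Appendix.

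**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Fix $T\geq3$, $\sigma_\varepsilon\geq0$, $\rho\ge1$ and $\delta>0$. For every efficient policy $\pi$ and infinitely many $N$, there is a two-layer graph on which*
$$G^\pi(\lceil N^\rho\rceil)\le(\kappa\sqrt\rho+\delta)\,G^*(N).$$

Thus no efficient policy guarantees a fraction above $\kappa$. To match the optimal policy, it needs a budget exponent of at least $\kappa^{-2}$. For $T=10$ we have $A=3\sqrt2$ and $B=4$, so $\kappa^{-2}=9/8$.

**Proof:** Suppose that $\pi$ violates the inequality on every graph for all large $N$. We solve the problem in Assumption 3.1 for a small $\eta$. Bounded $k$ is handled by exhaustive search, and edgeless graphs are trivial.

Let $N$ be the largest integer with $M=\lceil N^\rho\rceil\le k/2-1$. Let $U$ and $V$ be copies of the vertex set of $\Gamma$, linked whenever the originals are adjacent.

*Case 1: $\Gamma$ is dense.* Then $H$ has a subgraph with $k$ vertices on each side and density at least $k^{-\eta}\ge N^{-2\rho\eta}$. Proposition 3.2, applied with budget $N$, gives
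$$G^\pi(M)\ge(\kappa\sqrt\rho+\delta)\left(A-\sigma\sqrt{2\rho\eta}-o(1)\right)\psi(N).$$

*Case 2: $\Gamma$ is sparse.* If $|U'|,|V'|\le M+1$, their originals number at most $k$. Hence $e(U',V')\le2k^\eta(|U'|+|V'|)$, and $2k^\eta\le M^{2\eta}$. Proposition 3.3 gives
$$G^\pi(M)\le\left(B+\sigma\sqrt{2\eta}+o(1)\right)\sqrt\rho\,\psi(N).$$

Since $\kappa A=B$ and $A>2$, the two bounds differ by at least $\delta\psi(N)$ when $\eta$ is small and $k$ is large. Draw edge values from the prior, simulate $\pi$, and record the true value of its path. By (1), averaging a constant number of independent runs distinguishes the cases. This contradicts Assumption 3.1. $\square$

### 3.3 Adding one path of known value

Our second bound rests on a worst-case assumption, the randomized form of the Almost-Exponential Time Hypothesis of Manurangsi (2026).

**Assumption 3.2.** *For every $\gamma>0$, no bounded-error randomized algorithm decides 3SAT on $m$ variables in time $O(2^{m^{1-\gamma}})$.*

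We use Theorem 1 of that paper, whose reduction is deterministic. Under Assumption 3.2, it gives the following for each $\epsilon\in(0,1)$. No randomized polynomial-time algorithm distinguishes $\nu$-vertex graphs containing a $k$-clique from those in which every $k$ vertices span at most $2^{-(\log_2\nu)^{1-\epsilon}}\binom k2$ edges.

Now add to a two-layer graph a separate path of known value $D>0$. The gain from learning becomes $G^\pi-D$.

**Theorem 3.2.** *Suppose that Assumption 3.2 holds. Let $T=3$, fix $\sigma_\varepsilon\geq0$ and $\zeta\in(0,1)$, and put $M=\lceil N e^{(\log N)^\zeta}\rceil$. For every efficient $\pi$ and infinitely many $N$, there is such a graph on which*
$$G^*(N)-D\ge(\log N)^{1/3},\qquad G^\pi(M)-D\le\frac1{\log N}.$$

**Proof:** Take $\epsilon=\min\{1-\zeta,1/6\}/8$ and an instance $(\Gamma,k)$ of the problem above, with $\nu$ large. We may assume that $k^2\ge2^{(\log_2\nu)^{1-\epsilon}}$, since otherwise a negative instance has no edges. Put $N=k^3$ and $\eta=(\log N)^{-2\epsilon}$. Then $\log\nu\le\log^2N$, and in a negative instance every $k$ vertices have density at most $k^{-\eta}$. Our choice of $\epsilon$ gives
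$$M=N^{1+O(\eta^4)},\qquad (\log N)^{1/3}=o(\eta^3L). \tag{5}$$

Form $H$ from $3k^2$ copies of each vertex of $\Gamma$ on each side, linking copies of adjacent vertices. Let $D$ be an integer within $1$ of $\sqrt6\,\psi(N)-2(\log N)^{1/3}$.

*Case 1: $\Gamma$ has a $k$-clique.* Splitting the clique in half shows that $H$ contains $K_{N,N}$. Proposition 3.2, with density one, gives $G^*(N)-D\ge(\log N)^{1/3}$.

*Case 2: $\Gamma$ is a negative instance.* On either side, the number of copies of a given vertex with level at least $i$ is binomial, with mean at most $3k^2e^{-i^2/2}$. By Chernoff's bound, all these counts for $0\le i\le I$ are at most
$$\Lambda\left(1+3k^2e^{-i^2/2}\right), \tag{6}$$
except with probability $2\nu(I+1)2^{-\Lambda}\le1/\Lambda$. Suppose that (6) and the conclusion of Proposition 3.1 both hold, and that some exposed link has $Z_{uv}\ge(\sqrt6-\eta^3)L$.

By (3) and (5), $x+y+z\ge\sqrt6-2\eta^3$. With $a=\sqrt{2/3}$, it follows from (4) that
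$$(x-a)^2+(y-a)^2+(z-a)^2=x^2+y^2+z^2-2a(x+y+z)+2=O(\eta^3).$$
Thus $x^2$, $y^2$ and $z^2$ are all $2/3+o(\eta)$.

By (2) and (6), the sets $U_i,V_j$ have size at most $k^{1+o(\eta)}$ and contain at most $k^{o(\eta)}$ copies of any one vertex. Take their originals, adding vertices if necessary to reach size $k$. Averaging over $k$-subsets shows that these span at most $k^{2-\eta+o(\eta)}$ edges. Therefore $e(U_i,V_j)\le k^{2-\eta+o(\eta)}$. This contradicts (2), because $M^{z^2}=k^{2+o(\eta)}$.

So, with probability $1-O(\Lambda^{-1/2})$, every exposed link has $Z_{uv}<(\sqrt6-\eta^3)L$, which is less than $D$ by (5). By (1),
$$G^\pi(M)-D\le O(L\Lambda^{-1/4})=o(1/\log N).$$

If the theorem failed, we would have $G^\pi(M)-D>1/\log N$ in Case 1 for all large $N$. Averaging $O(\log^3N)$ simulated runs would then distinguish the cases. $\square$

## 4 The anchor policy

We return to two-layer graphs with i.i.d. edges. Our policy first selects a small set of *anchor* vertices. It competes without first-order loss against every path through an anchor. The remaining paths lie in a subgraph whose degrees we can control.

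### 4.1 Definition of the policy

If $|F|\le n$, we probe all links and their endpoints and choose the best path. Otherwise we use the following probing rule.

1. For each power of two $d\le n$, and for each side of $H$, greedily build a packing of stars centered on that side. Each star has a new center and $d$ leaves, and no vertex may be a leaf more than $d$ times in the packing. Stop at $n$ stars, in which case the packing is *complete*, or when no star can be added. The anchors are the centers, and the leaves used $d$ times, in any of these packings. Probe all anchors.
2. For each integer $i$ with $|i|\le I$, let $U^i$ be the set of anchors $u\in U$ with $X_u\ge i$. Probe the $n$ vertices of $V$ with the most neighbors in $U^i$, breaking ties by index. Do the same with the sides exchanged.
3. Among the links with both endpoints probed, probe the $n$ with the largest $X_u+Y_v$. Choose the best of these paths.

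If fewer than $n$ candidates are available, we probe them all. Each packing contributes at most $2n$ anchors, so there are $O(n\log n)$ probes. Section 2.1 turns the rule into an efficient policy, whose gain we denote by $G^{\mathrm{an}}$.

**Theorem 4.1.** *Fix $T\ge3$ and $\sigma_\varepsilon\geq0$, and let $\bar\rho=(A-1)^2/(T-1)$. Uniformly over two-layer graphs with i.i.d. Gaussian edges,*
$$G^{\mathrm{an}}(N)\ge(\kappa-o(1))\,G^*(N),\qquad G^{\mathrm{an}}(\lceil N^{\bar\rho}\rceil)\ge(1-o(1))\,G^*(N).$$

If $|F|\le n$, the policy obtains a fraction $1-o(1)$ of the value of perfect information. We therefore assume $|F|>n$ below.

### 4.2 Paths through anchors

Let $d_{i\ell}$ be the $\ell$th largest number of neighbors that a vertex of $V$ has in $U^i$, or zero if $\ell>|V|$. Define
$$\Psi_U=\max\left\{i+\psi(\ell/h)+\sigma\psi(\min\{n,hd_{i\ell}\})\;:\;|i|\le I,\ 1\le h\le\ell\le n,\ d_{i\ell}\ge1\right\}, \tag{7}$$
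where the indices are integers. Define $\Psi_V$ symmetrically, and put $\Psi=\max\{\Psi_U,\Psi_V\}$.

**Proposition 4.1.** *The probing rule chooses a path of value at least $\Psi-o(L)$ w.h.p.*

**Proof:** Condition on the values of the anchors in $U$. These determine a maximizer $(i,\ell,h)$ in (7), as well as the $\ell$ vertices with the most neighbors in $U^i$. Those vertices are probed, and their values are still independent standard Gaussians. By Proposition 2.1, w.h.p. $\lceil h/2\rceil$ of them have value at least $\psi(\ell/h)-o(L)$.

Step 3 therefore probes at least $\min\{n,hd_{i\ell}/2\}$ links with $X_u+Y_v\ge i+\psi(\ell/h)-o(L)$. Link values are independent of all vertex values, so a second use of Proposition 2.1 gives a path of value at least $\Psi_U-o(L)$. The argument for $\Psi_V$ is the same. $\square$

**Proposition 4.2.** *For any policy with budget at most $M$, w.h.p. the chosen path either avoids the anchors or has value at most $\Psi+o(L)$.*

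**Proof:** By symmetry, consider paths with an anchor in $U$. Condition on the values of the anchors in $U$, which w.h.p. lie in $[-I,I]$.

For $|i|\le I$ and each power of two $d\le M$, let $V_{i,d}$ consist of the vertices whose number of neighbors in $U^i$, truncated at $M$, lies in $[d,2d)$. We apply Proposition 2.2 to two families of classes:

- the exposed members of $V_{i,d}$, with size bound $b=\min\{M+1,|V_{i,d}|\}$;
- for $0\le j\le I$, the exposed links between $U^i$ and the members of $V_{i,d}$ of level at least $j$.

There are $O(\log^2M)$ classes in all.

Let $uv$ be the chosen link, with $u$ an anchor. Put $i=\lfloor X_u\rfloor$, let $j$ be the level of $v$, and choose $d$ with $v\in V_{i,d}$. Set $\ell=\min\{n,|V_{i,d}|\}$, so that $b\le\Lambda\ell$ and $d_{i\ell}\ge d$. Let $h_0\ge1$ be the number of exposed members of $V_{i,d}$ with level at least $j$, and put $h=\min\{h_0,\ell\}$. Then $h_0\le\Lambda h$.

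Part 2 of Proposition 2.2 gives $h\le\Lambda^2\ell e^{-j^2/2}$, so
$$Y_v\le\psi(\ell/h)+O(\sqrt L).$$
The link class indexed by $(i,d,j)$ has at most $\min\{M+1,2dh_0\}\le2\Lambda\min\{n,hd\}$ members. Part 3 gives
$$W_{uv}\le\psi(\min\{n,hd\})+O(\sqrt L).$$
Together with $X_u\le i+1$, these bounds give $Z_{uv}\le\Psi_U+O(\sqrt L)$. $\square$

### 4.3 Paths that avoid the anchors

If no packing is complete, the packings with $d=1$ show that every link has an anchor as an endpoint. Otherwise, let $d^*$ be the largest $d$ with a complete packing, and define $t\in[0,1]$ by $d^*=M^{t^2}$. For $s\in[0,1]$, put
$$\alpha(s)=\max\{x+y+\sigma z: z\le1,\ x^2+y^2+z^2\le1+s^2\}=\begin{cases}\sqrt{T(1+s^2)},&s\le\sqrt2/\sigma,\\ \sqrt2\,s+\sigma,&\text{otherwise,}\end{cases}$$
$$\beta(s)=\begin{cases}\sqrt{T(1+s^2)},&s\le1/\tau,\\ s+\tau,&\text{otherwise.}\end{cases}$$
Note that $\alpha(1)=A$, and that $\beta(s)\ge s+\tau$ for all $s$.

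**Proposition 4.3.** *Suppose that $d^*$ exists. Fix $\theta\in(0,1]$ and consider a policy with budget $N=M^{\theta+o(1)}\le M$. W.h.p. its chosen path either contains an anchor or has value at most*
$$\left(\sqrt\theta\;\alpha\big(\min\{1,t/\sqrt\theta\}\big)+o(1)\right)L.$$

**Proof:** By (3) and (4) with budget $N$, the value is w.h.p. at most $(A\sqrt\theta+o(1))L$. This suffices if $t\ge\sqrt\theta$. It also suffices if $2d^*>n$, since then $t=1-o(1)$.

Otherwise both packings for $2d^*$ are incomplete, so every non-anchor has fewer than $2d^*$ non-anchor neighbors. Just before a non-anchor is exposed, list its links to unexposed non-anchors. At most $4d^*(N+1)$ links are ever listed, and they include the chosen link if it avoids the anchors.

When a link is listed, its three values are independent standard Gaussians given the past. We have $\mathbb P(\chi_3^2>w)=O((1+\sqrt w)e^{-w/2})$. A union bound shows that w.h.p. every listed link satisfies
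$$X_u^2+Y_v^2+W_{uv}^2\le2\log(\Lambda d^*N)=(\theta+t^2+o(1))L^2 .$$
Also, w.h.p. every exposed link has $W_{uv}\le\psi(\Lambda(N+1))=(\sqrt\theta+o(1))L$. Divide the three values by $\sqrt\theta L$ and apply the definition of $\alpha$. $\square$

**Proposition 4.4.** *W.h.p. $\Psi\ge-o(L)$. If $d^*$ exists, then w.h.p. $\Psi\ge(\beta(t)-o(1))L$.*

**Proof:** For the first claim, fix a center $u\in U$ and take $i=\lfloor X_u\rfloor$ and $h=\ell=1$ in (7).

For the second, suppose that a complete packing for $d^*$ is centered in $U$. Fix $x\in[t,1]$, put $q=\lceil nM^{-x^2}\rceil$, and let $R$ be the best $\lceil q/2\rceil$ centers. By Proposition 2.1, w.h.p. $R\subseteq U^i$ for some admissible $i\ge xL-o(L)$.

The set $R$ is a uniform sample of the centers. A leaf lies in at most $d^*$ stars, and $d^*q/n\le2$. Hence the probability that it lies in at least $k$ stars of $R$ is at most $2^k/k!$. There are at most $n^2$ leaves, so w.h.p. each lies in at most $\log M$ stars of $R$. It follows that $d_{i\ell}\ge1$ for
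$$\ell=\min\left\{n,\left\lceil\frac{qd^*}{2\log M}\right\rceil\right\}\ge M^{1+t^2-x^2-o(1)}.$$
Taking $h=\lceil\ell^{\sigma^2/\tau^2}\rceil$ in (7), we obtain
$$\Psi\ge i+\tau\psi(\ell)-O(1)\ge\left(x+\tau\sqrt{1+t^2-x^2}-o(1)\right)L.$$
The choice $x=\max\{t,\sqrt{(1+t^2)/T}\}$ gives $\beta(t)$. $\square$

### 4.4 Proof of Theorem 4.1

Take $(M,\theta,c)=(N,1,\kappa)$ for the first inequality, and $(M,\theta,c)=(\lceil N^{\bar\rho}\rceil,1/\bar\rho,1)$ for the second. With $s=\min\{1,t/\sqrt\theta\}$, we claim that
$$c\sqrt\theta\,\alpha(s)\le\beta(t). \tag{8}$$

*Case 1: $s\le1/\tau$.* Then $t=\sqrt\theta\,s\le1/\tau$, and $\sqrt\theta\,\alpha(s)=\sqrt{T(\theta+t^2)}\le\beta(t)$.

*Case 2: $s>1/\tau$.* For the first inequality, $s=t$. On the two pieces of $\alpha$, the derivative of $(s+\tau)/\alpha(s)$ has the signs of $1-s\tau$ and $\sigma-\sqrt2\tau$, which are both negative. Hence $\beta(t)/\alpha(t)\ge(1+\tau)/A=\kappa$.

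For the second inequality, $\alpha'\ge1$ on $[1/\tau,1]$, so $\alpha(s)\le s+A-1$. Since $\sqrt\theta(A-1)=\tau$, we get $\sqrt\theta\,\alpha(s)\le t+\tau\le\beta(t)$. This proves (8).

Now run the probing rule and an arbitrary policy with budget $N$ on the same true values. Let $Z$ and $Z'$ be the values of their chosen paths. Propositions 4.2–4.4 and (8) give $cZ'\le\Psi+o(L)$ w.h.p. Proposition 4.1 then gives $cZ'\le Z+o(L)$ w.h.p. By (1) and Section 2.1,
$$G^{\mathrm{an}}(M)\ge c\,G^*(N)-o(L).$$
Finally, $G^*(N)=\Omega(L)$, because $|F|>n$ allows us to probe $\lfloor N/\log^3N\rfloor$ links and choose the one with the largest value. The additive error is therefore $o(G^*(N))$. $\square$

## 5 Comparison with the knowledge gradient policy

By Theorem 3.1 of Ryzhov & Powell (2011), the KG factor of an edge depends on just two quantities when the noise is fixed. One is its posterior variance. The other is the difference between the best estimated paths that contain it and avoid it.

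**Proposition 5.1.** *Suppose that KG breaks ties uniformly at random. For $M\ge N$, there is a two-layer graph with $G^*(N)\ge(A-o(1))\psi(N)$ and $G^{\mathrm{KG}}(M)\le(\sqrt T+o(1))\psi(M)$.*

**Proof:** Let $H$ be the disjoint union of $K_{N,N}$ and a matching with $M^4$ links. The first bound is Proposition 3.2.

Until an edge of the $K_{N,N}$ part is measured, all its edges have the same KG factor as the edges of the untouched matching paths. Indeed, the best path through any such edge has estimate zero, and some currently best path avoids it. Thus KG ever measures in that part with probability at most $MN^2/(M^4-M)=o(1)$.

Otherwise, KG touches or chooses at most $M+1$ edge-disjoint paths. Each has a $\mathcal N(0,T)$ value when first encountered. A union bound and (1) complete the proof. $\square$

KG therefore guarantees at most the fraction $\sqrt T/A$, which is less than $\kappa$ for every $T\ge3$. Its budget exponent is at least $A^2/T$. Table 1 collects some values.

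| $T$ | Fraction for KG, at most | Best efficient fraction $\kappa$ | Exponent for KG, at least | Best efficient exponent, $[\kappa^{-2},\bar\rho]$ |
|---|---|---|---|---|
| 3 | 0.707 | 0.986 | 2 | [1.029, 1.051] |
| 4 | 0.707 | 0.966 | 2 | [1.072, 1.114] |
| 10 | 0.745 | 0.943 | 1.8 | [1.125, 1.168] |

Table 1: Asymptotic worst-case performance on two-layer graphs with i.i.d. edges, rounded. The limits on efficient policies use Assumption 3.1.

The fractions $\kappa$ are close to one because the gain grows only like $\sqrt{\log N}$. For the same reason, recovering the last few percent takes polynomially more measurements.

## 6 Conclusion

On two-layer graphs with i.i.d. Gaussian edges, the asymptotic guarantee of KG can be improved to the fraction $\kappa$ of the optimal gain. Under Assumption 3.1, no efficient policy improves it further, and extra measurements can replace the missing computation only at a polynomial cost.

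The lower bounds apply to any policy designed for general graphs, but our matching policy covers only two-layer graphs. Even there, we have determined the best fraction exactly and the best budget exponent only within $[\kappa^{-2},\bar\rho]$. It remains open whether graphs with more layers force an exponent above $9/8$.

## 7 Appendix

### 7.1 Proof of Proposition 2.1

By the usual lower bound on Gaussian tails, there is a $c_0$ such that a standard Gaussian exceeds $\psi(s)-c_0$ with probability at least $0.9/s$ for all $s\ge1$. The number of our variables above $\psi(\ell/h)-c_0$ thus dominates a binomial variable with mean $0.9h$.

This binomial is at least $\lceil h/2\rceil$ with probability at least $1/2$. For $h=1$ the probability is at least $1-e^{-0.9}$. For $h\ge2$ its median is at least $\lfloor0.9h\rfloor\ge\lceil h/2\rceil$. An order statistic is a 1-Lipschitz function of the sample, so Gaussian concentration about the median gives the claim. $\square$

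### 7.2 Proof of Proposition 2.2

Part 1 fails with probability at most $6(M+1)e^{-I^2/2}=O(M^{-3})$.

Part 2 is trivial for $j=0$. For $j\ge1$, the expected number of members with level at least $j$ is at most $be^{-j^2/2}$. Markov's inequality bounds the failure probability by $1/\Lambda$ for each class and each $j$.

For part 3, the $k$th member of a class exists and exceeds $\psi(\Lambda k)$ with probability at most $1/(\Lambda k)$. Summing over $k\le3(M+1)$ gives $O(\log M/\Lambda)$ for each class.

The total failure probability is $O(\log^4M/\Lambda)$, which is below $\Lambda^{-1/2}$ for large $M$. $\square$

### 7.3 Sufficient conditions for Assumption 3.1

Both conjectures are taken to cover randomized algorithms.

*Planted clique.* The Strongish Planted Clique Hypothesis asserts that, for some $\delta\in(0,1/2)$, no algorithm running in time $\nu^{o(\log\nu)}$ detects a clique of size $\lceil\nu^\delta\rceil$ planted in $G(\nu,1/2)$.

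Lemmas 4 and 5 of Manurangsi et al. (2021) apply when $\ell\ge k\ge20$ and $k\ell\le\nu^{0.99\delta}$. They give a randomized reduction to a graph with $O(k\nu^{(1-\delta)\ell})$ vertices. In the planted case, this graph has a $k$-clique with probability at least $0.9$. In the other case, with probability at least $0.9$, every set $S$ of at most $k$ vertices spans at most $10^7|S|\log_2\nu/(\ell\delta^2)$ edges.

Take $k=\lceil\log\log\nu\rceil$ and $\ell=\lceil10^7\log_2\nu/(\delta^2k^\eta)\rceil$. An algorithm violating Assumption 3.1 would then detect the clique in time $\nu^{O(\ell)}=\nu^{o(\log\nu)}$.

*Dense versus random.* This conjecture concerns constants $0<b<a<1$ and sizes $k=\nu^{\Omega(1)}\le\sqrt\nu$. It asserts that no polynomial-time algorithm distinguishes $G(\nu,p)$, where $p=\nu^{a-1}$, from graphs having a $k$-vertex subgraph of average degree $k^b$.

Take $a=1-\eta/4$, $b=1-\eta/2$ and $k=\lfloor\nu^{\eta/8}\rfloor$. For large $\nu$, graphs of the second kind are dense in the sense of Assumption 3.1. Put $c=\lceil16/\eta\rceil$. For $s\le k$, the probability that some $s$ vertices of $G(\nu,p)$ span at least $cs$ edges is at most $(\nu(kp)^c)^s\le\nu^{-s}$. Hence $G(\nu,p)$ is w.h.p. sparse in the sense of Assumption 3.1, and an algorithm violating that assumption would refute the conjecture.
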